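\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\hs}{\widehat{\sigma}_{0}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\ZZ}{\mathcal{Z}}

\begin{document}

\begin{center}
{\Large A short proof of the breakdown theorem for distance-constrained
maximum likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}

The distance-constrained maximum likelihood estimator of Maronna and Yohai
gains efficiency by moving a robust regression estimator towards least squares.
Its main theoretical guarantee is that the breakdown point survives this move.
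A proof of a few lines is given, which needs neither a quantitative count of
well-fitted observations nor an eigenvalue bound. For predictors in general
position its hypotheses are weaker than the original ones; for arbitrary
predictors one of the original hypotheses is shown to need correction. For an
initial MM-estimator and predictors in general position, the two breakdown
points are shown to be exactly equal. The theorem of Maronna and Yohai on the
projections of the limit distribution is also obtained, by a direct calculation
that identifies their common law.

\section{Introduction}

Since the introduction of S-estimators by Rousseeuw and Yohai (1984), a common
way to obtain an efficient robust regression estimator has been to begin with a
high breakdown point estimator and then improve it. The MM-estimators of Yohai
(1987) are of this kind, as are the proposals of Gervini and Yohai (2002) and
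Smucler and Yohai (2015). In each case one has to check that the improvement
does not spoil the breakdown point.

Maronna and Yohai (2013, henceforth MY) proposed to maximize the likelihood over
a Kullback-Leibler neighborhood of the initial estimator, and called the result
the distance-constrained maximum likelihood (DCML) estimator. They gave two
theoretical results for the linear model. The first, their Theorem 1, says that
all unit projections of the standardized limit distribution have the same law;
it follows from a rotation argument. The second and more substantial one, in
their Section 2.3, says that DCML inherits the breakdown point of the initial
estimator.

To prove the latter, MY choose a slack constant, derive from it thresholds for
the residuals and the weights, and estimate how many clean observations meet
these thresholds. They then bound a weighted design matrix from below, by
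minimizing a smallest eigenvalue over all subsamples of a given size. We know of
no other proof.

The aim of this note is to show that these steps can be dispensed with. If DCML
escapes to infinity in some direction, then the constraint forces every clean
observation not orthogonal to that direction to lose its weight, and the scale
equation does not allow so many observations to be rejected. The use of the
scale equation to limit rejections is due to MY. Passing to a limiting direction
is a standard device in the study of S- and MM-estimators (see Maronna et al.,
2006, Chapter 5), and the bound on the number of outliers has the form familiar
from that theory (see e.g.\ Kudraszow and Maronna, 2011). Our contribution is to
apply the device to the standardized \emph{difference} of the two estimators.

Section \ref{secReg} treats regression. Theorem \ref{thAsy} contains Theorem 1
of MY, and Theorem \ref{thBP} is the breakdown result. MY announce equality of
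the breakdown points but prove one inequality; Theorem \ref{thEq} supplies the
other. Section \ref{secMul} deals with multivariate location and scatter. No
result of MY is used, and all references to that work are to the 2013 preprint.

\section{Regression}\label{secReg}

Let $(\x_i,y_i)\in R^p\times R$, $i=1,\dots,n$, be the observations, and put
$r_i(\bb)=y_i-\x_i'\bb$. Given initial estimators $\hb_0$ and $\hs$ of
regression and scale, and a weight function $W$, define
\[
u_i=\frac{r_i(\hb_0)}{\hs},\qquad w_i=W(u_i),\qquad
\Delta(\bb)=\frac{\sum_i w_i\,\big(\x_i'(\bb-\hb_0)\big)^2}{\hs^2\sum_i w_i}.
\]
Fix $\delta>0$ and call $\hb_{\mathrm{LS}}$ a least squares estimator. There are
two versions of the DCML estimator $\hb$. One minimizes $\sum_i r_i(\bb)^2$ over
the set $\{\Delta(\bb)\le\delta\}$. The other is
\begin{equation}
\hb=t\hb_{\mathrm{LS}}+(1-t)\hb_0,\qquad
t=\min\Big(1,\sqrt{\delta/\Delta(\hb_{\mathrm{LS}})}\Big),\label{convex}
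\end{equation}
with $\delta/0=\infty$. Both satisfy
\begin{equation}
\Delta(\hb)\le\delta\qquad\text{and}\qquad
\sum_i r_i(\hb)^2\le\sum_i r_i(\hb_0)^2.\label{two}
\end{equation}
For the first version this holds because $\hb_0$ is feasible. For the second,
$\Delta(\hb)=t^2\Delta(\hb_{\mathrm{LS}})$ and the sum of squares is convex.

\subsection{Asymptotic results}

Let $(\z_1,\z_2)\sim\mathrm{N}_{2p}(\mathbf{0},\mathbf{V}\otimes\mathbf{C}^{-1})$,
where $\mathbf{V}=[V_{ij}]$ is a $2\times2$ covariance matrix and $\mathbf{C}$
is positive definite. MY describe the limit distribution of DCML as that of
\[
\z_3=t\z_1+(1-t)\z_2,\qquad t=g\big((\z_1-\z_2)'\mathbf{C}(\z_1-\z_2)\big).
\]
They write $g(q)=\min(1,0.3p/q)$, while (\ref{convex}) with their choice
$\delta=0.3p/n$ corresponds to the square root of this function. We allow any
measurable $g$. Put $\tau^2=V_{11}-2V_{12}+V_{22}$.

\begin{theorem}\label{thAsy}
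Let $\mathbf{C}=\mathbf{I}$ and $\|\dd\|=1$. Then $\dd'\z_3$ is distributed as
\begin{equation}
\xi_2+(\xi_1-\xi_2)\,g\big((\xi_1-\xi_2)^2+\tau^2Q\big),\label{law}
\end{equation}
where $(\xi_1,\xi_2)\sim\mathrm{N}_2(\mathbf{0},\mathbf{V})$ and
$Q\sim\chi^2_{p-1}$ are independent ($Q=0$ if $p=1$). In particular, its
distribution does not depend on $\dd$.
\end{theorem}

\textbf{Proof}: Put $\xi_j=\dd'\z_j$ and
$\mathbf{e}=(\mathbf{I}-\dd\dd')(\z_1-\z_2)$. The centered, jointly normal
vectors $(\xi_1,\xi_2)$ and $\mathbf{e}$ have covariance matrices $\mathbf{V}$
and $\tau^2(\mathbf{I}-\dd\dd')$, and they are independent because
$(\mathbf{I}-\dd\dd')\dd=\mathbf{0}$. Thus
$\|\mathbf{e}\|^2\sim\tau^2\chi^2_{p-1}$, and (\ref{law}) follows from
$\|\z_1-\z_2\|^2=(\xi_1-\xi_2)^2+\|\mathbf{e}\|^2$. $\blacksquare$

\medskip
For general $\mathbf{C}$, the theorem applied to the vectors
$\mathbf{C}^{1/2}\z_j$ shows that $\bb'\z_3$ is distributed as
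$(\bb'\mathbf{C}^{-1}\bb)^{1/2}$ times (\ref{law}). Its quantiles can therefore
be simulated with three scalar variables, whatever the dimension.

\subsection{Breakdown point}

Fix a sample $\mathbf{Z}$ and call $\ZZ_m$ the set of samples obtained from it
by replacing at most $m$ observations with arbitrary ones. The breakdown point
of a regression estimator is the least $m/n$ such that the estimator is
unbounded on $\ZZ_m$. Call $\varepsilon^*$ that of $\hb_0$. For the predictors
of $\mathbf{Z}$ put
\[
h=\max_{\mathbf{a}\ne\mathbf{0}}\#\{i:\x_i'\mathbf{a}=0\},
\]
so that $h=p-1$ when they are in general position. Our assumptions are labeled
as in MY.

\medskip
A) The scale $\hs>0$ satisfies $\sum_i\rho(u_i)=n\gamma$, where $\rho(u)$ is a
continuous nondecreasing function of $|u|$ with $\rho(0)=0$ and $\sup\rho=1$.

B) $\hs$ is bounded above on $\ZZ_m$ whenever $m/n<\varepsilon^*$.

C) $W(u)\ge0$ is a nonincreasing function of $|u|$, positive wherever
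$\rho(u)<1$. Since constant factors in $W$ do not affect $\Delta$, we take
$W(0)=1$.

D) $n(1-\varepsilon^*-\gamma)\ge h$.

\medskip
The continuity of $\rho$ is implicit in MY, where it serves to choose the
residual threshold, and the word ``nondecreasing'' in their (C) is a misprint.
Their (D) has $p$ in place of $h$. It implies ours when $h\le p$, and hence in
general position. Remark 1 shows that their version does not suffice for
arbitrary $h$.

\begin{theorem}\label{thBP}
Assume (A) and (C). If $m+h<n(1-\gamma)$, then $(\hb-\hb_0)/\hs$ is bounded on
$\ZZ_m$. Consequently, under (A)--(D) the breakdown point of $\hb$ is at least
$\varepsilon^*$.
\end{theorem}

\textbf{Proof}: Put $\vv=(\hb-\hb_0)/\hs$. Since $\Delta(\hb)\le\delta$ and the
weights are at most one,
\[
w_i\,(\x_i'\vv)^2\le n\delta\qquad\text{for every }i.
\]
Suppose that $\|\vv\|\to\infty$ along a sequence of samples in $\ZZ_m$. Passing
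to a subsequence, we may assume that they all retain the same $n-m$ observations
of $\mathbf{Z}$ and that $\vv/\|\vv\|\to\mathbf{a}$. At least $n-m-h$ retained
observations have $\x_i'\mathbf{a}\ne0$. For each of them
\[
|\x_i'\vv|\to\infty,\qquad\text{hence }w_i\to0,\qquad
\text{hence }\rho(u_i)\to1.
\]
(The last step holds because for $0<c<1$ the set $\{\rho\le c\}$ is an interval
$[-k,k]$, on which $W\ge W(k)>0$.) Then (A) gives $n\gamma\ge n-m-h$, a
contradiction.

If $m/n<\varepsilon^*$, then $m+h<n(1-\gamma)$ by (D), and so
$\hb=\hb_0+\hs\vv$ is bounded on $\ZZ_m$ by (B). $\blacksquare$

\medskip
This completes the proof of the inequality treated by MY. The rest of the
section contains complements to it. The functions used by MY are the bisquare
ones,
\begin{equation}
\rho(u)=1-(1-u^2/c_0^2)_+^3,\qquad W(u)=(1-u^2/c_1^2)_+^2,\qquad c_1>c_0,
\label{bis}
\end{equation}
with $\gamma=(n-p)/(2n)$.

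\medskip
\textbf{Remark 1:} The argument of MY exhibits $p$ well-weighted observations,
but its eigenvalue bound needs $h+1$. In fact the theorem is false in general if
$h$ is replaced by $p$ in (D). Take (\ref{bis}) with $p=1$, $n=11$ and
$\gamma=5/11$. Define $\sigma$ by $\rho(1/\sigma)=1/7$, and choose $L\ge1$ with
$W(L/\sigma)=0$. Let $\mathbf{Z}$ consist of seven copies of $(0,1)$, two of
$(1,-L)$ and two of $(1,L)$. Let $\hb_0$ be the median of the ratios $y_i/x_i$
with $x_i\ne0$, and define $\hs$ by (A).

On $\ZZ_1$ we have $|\hb_0|\le L$, while two outliers carry the median away.
Hence $\varepsilon^*=2/11$ and $n(1-\varepsilon^*-\gamma)=4\ge p$. On $\ZZ_1$
the scale equation gives
\[
6\rho(1/\hs)\le5\le1+10\rho(2L/\hs),
\]
so $\hs$ stays away from zero and infinity. Now replace one copy of $(1,L)$ by
$(1,M)$ with $M>L$. Then $\hb_0=0$, $\hs=\sigma$ and $w_ix_i=0$ for all $i$.
Thus $\Delta\equiv0$, and both versions of DCML equal
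$\hb_{\mathrm{LS}}=(M-L)/4$. A single outlier causes breakdown.

\medskip
\textbf{Remark 2:} For (\ref{bis}) there is an equally short explicit bound.
Here $W\ge1-\rho$, so (A) gives $\sum_iw_i\ge n(1-\gamma)$, and no observation
carries more than a fraction $1/(n(1-\gamma))$ of the total weight. Call $q_k$
the $(k+1)$-th smallest of the values $|\x_i'(\hb-\hb_0)|$ at the $n$ predictors
of $\mathbf{Z}$. Dropping from the numerator of $\Delta(\hb)$ the outliers and
the indices of the $k$ smallest values, we obtain on $\ZZ_m$
\[
\Big(1-\frac{m+k}{n(1-\gamma)}\Big)\,q_k^2\le\delta\,\hs^2 .
\]

\subsection{Equality of the breakdown points}

We now specialize to the initial estimator of MY. Put
\[
s(\bb)=\inf\Big\{\sigma>0:\sum_i\rho\big(r_i(\bb)/\sigma\big)\le n\gamma\Big\}.
\]
The S-estimator $\hb_{\mathrm{S}}$ minimizes $s(\bb)$; call $s$ the minimum. Let
$\rho_1\le\rho$ be a second function as in (A), with $\rho_1(u)>0$ for $u\ne0$;
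for (\ref{bis}) it is the bisquare with constant $c_1$. An MM-estimator $\hb_0$
gives $\sum_i\rho_1(r_i(\bb)/s)$ a value no larger than $\hb_{\mathrm{S}}$ does,
and $\hs=s(\hb_0)$. If $s>0$ then (A) holds. If $s=0$ we adopt the exact fit
convention $\hb=\hb_0=\hb_{\mathrm{S}}$. In both cases
\begin{equation}
\sum_i\rho_1\big(r_i(\hb_0)/\sigma\big)\le n\gamma\qquad
\text{for all }\sigma>s.\label{MM}
\end{equation}

\begin{theorem}\label{thEq}
Let $\hb_0$ be such an MM-estimator. Assume (C), that $0<2n\gamma\le n-h-1$, and
that $s>0$ at $\mathbf{Z}$. Then $\hb_0$ and $\hb$ both have breakdown point
$\lceil n\gamma\rceil/n$.
\end{theorem}

\textbf{Proof}: Put $m_0=\lceil n\gamma\rceil$, so that $n-m_0-h>n\gamma$. Note
first that $\hb_0$ is bounded on any subset of $\ZZ_{m_0}$ on which $s$ is
bounded. Otherwise, taking a limiting direction of $\hb_0$ as above, at least
$n-m_0-h$ residuals would tend to infinity in absolute value, contradicting
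(\ref{MM}).

Let $m<n\gamma$. If $\bb$ ranges over a bounded set, then $s(\bb)$ is bounded on
$\ZZ_m$: the outliers contribute at most $m$ to the sum defining it, and the
other terms tend uniformly to zero as $\sigma\to\infty$. It follows in turn that
$s\le s(\mathbf{0})$, $\hb_0$, $\hs$ and, by Theorem \ref{thBP}, $\hb$ are
bounded on $\ZZ_m$.

Now fix $M$, replace $m_0$ observations by $\x=(K,0,\dots,0)'$, $y=KM$, and let
$K\to\infty$. The residuals from $(M,0,\dots,0)'$ do not depend on $K$, so $s$,
and hence $\hb_0$, remain bounded. The common residual of the outliers from
$\hb_0$ also remains bounded. If it did not, then along a subsequence the
outliers would contribute $m_0\ge n\gamma$ to (\ref{MM}) in the limit. This
would force $m_0=n\gamma$, and a limit point of $\hb_0$ would fit the other
$n-n\gamma$ observations exactly, giving $s=0$ at $\mathbf{Z}$.

Therefore $\sum_ir_i(\hb_0)^2$ is bounded, and by (\ref{two}) so is
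$\sum_ir_i(\hb)^2$. Since $\sum_ir_i(\bb)^2\ge K^2(M-b_1)^2$, the first
coordinates of both estimators tend to $M$. As $M$ is arbitrary, both are
unbounded on $\ZZ_{m_0}$. $\blacksquare$

\medskip
The condition on $\gamma$ holds for $\gamma=(n-p)/(2n)$ when $n>p$ and the
predictors are in general position. If this $\gamma$ is kept for a design with
$h>p$, Theorem \ref{thBP} still covers every $m<n(1-\gamma)-h$. Whether special
properties of MM-estimators allow more outliers in that case is settled neither
here nor by the argument of MY.

\section{Multivariate estimation}\label{secMul}

Given initial estimators $(\hmu_0,\hS_0)$ of location and scatter, the DCML
estimators satisfy, for constants $\delta_1$ and $\delta_2$,
\begin{align*}
\log|\hS|-\log|\hS_0|+\mathrm{trace}\big(\hS^{-1}\hS_0\big)-p&\le\delta_1,\\
(\hmu-\hmu_0)'\hS_0^{-1}(\hmu-\hmu_0)&\le\delta_2 .
\end{align*}
Here breakdown means that the location is unbounded, or that an eigenvalue of
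the scatter matrix approaches zero or infinity. The argument of MY for this case
is already brief, and we only restate it in a form that yields both
inequalities.

Call $\lambda_j>0$ the eigenvalues of $\hS^{-1}\hS_0$. The first constraint
reads $\sum_j(\lambda_j-1-\log\lambda_j)\le\delta_1$. Each term is nonnegative
and tends to infinity when $\lambda_j$ tends to zero or infinity. Hence
$a\hS\le\hS_0\le b\hS$, with $0<a\le b$ depending only on $\delta_1$. The second
constraint gives $\|\hmu-\hmu_0\|^2\le\delta_2\lambda_{\max}(\hS_0)$. Thus $\hS$
and $\hS_0$ have the same breakdown point, and so do the pairs $(\hmu,\hS)$ and
$(\hmu_0,\hS_0)$. $\blacksquare$

\bigskip
\textbf{References}

\medskip
Gervini, D. and Yohai, V.J. (2002), ``A Class of Robust and Fully Efficient
Regression Estimators'', \textit{The Annals of Statistics}, 30, 583--616.

Kudraszow, N.L. and Maronna, R.A. (2011), ``Estimates of MM Type for the
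Multivariate Linear Model'', \textit{Journal of Multivariate Analysis}, 102,
1280--1292; arXiv:1004.4883.

Maronna, R.A., Martin, R.D. and Yohai, V.J. (2006), \textit{Robust Statistics:
Theory and Methods}, New York: John Wiley and Sons.

Maronna, R.A. and Yohai, V.J. (2013), ``High Finite-Sample Efficiency and
Robustness Based on Distance-Constrained Maximum Likelihood'', arXiv:1311.5187.
Journal version: \textit{Computational Statistics and Data Analysis} (2015), 83,
262--274.

Rousseeuw, P.J. and Yohai, V.J. (1984), ``Robust Regression by Means of
S-estimators'', in \textit{Robust and Nonlinear Time Series Analysis},
J. Franke, W. H\"{a}rdle and R.D. Martin (eds.), Lecture Notes in Statistics,
26, New York: Springer, 256--272.

Smucler, E. and Yohai, V.J. (2015), ``Highly Robust and Highly Finite Sample
Efficient Estimators for the Linear Model'', in \textit{Modern Nonparametric,
Robust and Multivariate Methods}, K. Nordhausen and S. Taskinen (eds.),
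Springer.

Yohai, V.J. (1987), ``High Breakdown-Point and High Efficiency Robust Estimates
for Regression'', \textit{The Annals of Statistics}, 15, 642--656.

\end{document}
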